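# The Price of Selectivity: Redundancy and Robustness of the Selective $G$-Bispectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective $G$-Bispectrum keeps $\mathcal O(|G|)$ bispectral coefficients and still determines a signal up to group action. We ask how robust such a selection can be, measuring robustness by bi-Lipschitz distortion on signals with a well-conditioned spectrum. The selections currently used for the cyclic group $C_n$ and the dihedral group $D_n$ have distortion $\Omega(n^{3/2})$, whatever linear layer follows them. For every finite commutative group, we show that the least distortion achievable with $r$ coefficients beyond the dimension count is $\sqrt{|G|/r}$. This holds up to constant factors when $|G|^{\varepsilon}\le r\le |G|$, and up to polylogarithmic factors down to polylogarithmic $r$. In particular, $(\frac12+\varepsilon)n$ coefficients give a $C_n$-invariant whose distortion does not grow with $n$, and $(\frac12+o(1))n$ coefficients cannot. Dihedral groups also admit selections of linear size and bounded distortion.

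## 1 Introduction

An invariant layer should forget the pose of a signal and retain everything else. Completeness expresses this requirement for exact data: different orbits have different outputs. For noisy or adversarial data, distant orbits must also have distant outputs, and nearby orbits must have nearby ones.

**Selective $G$-Bispectrum.** The $G$-Bispectrum is a complete invariant of signals with nonsingular Fourier coefficients [3], and it has $|G|^2$ entries. Extending earlier work on cyclic groups and their products [3, 4], Mataigne et al. [1] showed that $\mathcal O(|G|)$ entries suffice for commutative, dihedral and octahedral groups. These selections have since been implemented in a library [2]. Bendory, Edidin and Kreymer [6] proved that $n+1$ generic linear measurements of the $C_n$-Bispectrum determine a generic signal. All of these are uniqueness results.

**Limitations of completeness.** In [1], robustness is identified with completeness. Yet the selective layer is slightly less accurate there than the triple correlation, and the authors suggest that the lost redundancy is responsible. Sequential inversion, or *frequency marching*, is also known to accumulate errors (see [5]). Non-polynomial invariants such as max filters have bi-Lipschitz guarantees [7], but to our knowledge the cost of such a guarantee in bispectral coefficients has not been determined.

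**Contributions.**

- We show that the cyclic and dihedral selections of [1] have distortion $\Omega(n^{3/2})$.
- We prove a lower bound on the distortion of every selection on a commutative group, in terms of its redundancy.
- We construct selections that match this bound. With linear redundancy they have bounded distortion, at the same asymptotic cost as in [1]. We extend this last result to dihedral groups.
- We give an explicit selection for $C_n$ that is no larger than the one in [1] and is optimal up to a factor $\log n$.

| Selection on $C_n$ | Distinct coefficients | Distortion |
|---|---|---|
| Chain selection [1] | $\lceil n/2\rceil+1$ | $\Omega(n^{3/2})$ |
| Binary selection | $\lceil n/2\rceil+1$ | $\Omega(\sqrt n)$ and $\mathcal O(\sqrt n\log n)$ |
| Best possible, $n^\varepsilon\le r\le n$ | $\lfloor n/2\rfloor+1+r$ | $\Theta(\sqrt{n/r})$ |

## 2 Background: Selections and their Distortion

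**The $G$-Bispectrum.** Except when we discuss $D_n$, the group $G$ is commutative of order $n\ge2$. Its group of frequencies $\Gamma$ is written additively. A signal $\Theta:G\to\mathbb R$ has Fourier coefficients $F_k$, $k\in\Gamma$, with $F_{-k}=\overline{F_k}$. A *triangle* is a triple $t=(a,b,c)$ of frequencies with $a+b+c=0$. Its bispectral coefficient is
$$\beta_t=F_aF_bF_c=F_aF_b\overline{F_{a+b}}.$$
We identify a triangle with its permutations and its negative, which give the same coefficient up to conjugation. A *selection* is a set $S$ of triangles, and $\beta_S=(\beta_t)_{t\in S}$. The selection of [1] for $C_n$ consists of $(0,0,0)$ and the triangles $(1,k,-1-k)$. We call it the *chain selection*.

**Defects.** For $x\in\mathbb T=\mathbb R/\mathbb Z$, let $\|x\|$ be the distance to $0$ and let $e(x)=\exp(2\pi ix)$. Then $4\|x\|\le|e(x)-1|\le2\pi\|x\|$. We identify $g\in G$ with a homomorphism $k\mapsto g_k$ from $\Gamma$ to $\mathbb T$, so that translation multiplies $F_k$ by $e(g_k)$. The *defect* of a function $f$ on $\Gamma$ at $t=(a,b,c)$ is $\partial_tf=f_a+f_b+f_c$.

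**Redundancy.** A *class* is a set $\{k,-k\}$, and $N$ is the number of classes. For $C_n$ we have $N=\lfloor n/2\rfloor+1$. If $|S|<N$, some nonzero even function $\mu:\Gamma\to\mathbb R$ has zero defect on all of $S$. Then $\beta_S$ does not distinguish $F_k=1$ from $F_k=\exp(\mu_k)$. Completeness therefore requires $|S|\ge N$, and we call $|S|-N$ the *redundancy*.

**Distortion.** The distance between orbits is
$$d(\Theta,\Theta')=\sqrt{|G|}\,\min_{g\in G}\|\Theta-g\cdot\Theta'\|_2 .$$
A homogeneous cubic map cannot be bi-Lipschitz on all signals. We use a quantitative form of the nonvanishing assumption of [1]: for $\tau\ge1$, let $\mathcal X_\tau$ be the set of signals with $1\le|F_k|\le\tau$ for all $k$. For $D_n$, we impose these bounds on the singular values of the Fourier matrices.

**Definition 2.1.** The *distortion* of an invariant map $\Phi$ on $\mathcal X_\tau$ is the least ratio $L/\ell$ such that
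$$\ell\, d(\Theta,\Theta')\le\|\Phi(\Theta)-\Phi(\Theta')\|_2\le L\,d(\Theta,\Theta')\qquad\text{for all }\Theta,\Theta'\in\mathcal X_\tau .$$
We write $\mathcal D_\tau(S)$ for the infimum of the distortion of $W\beta_S$ over all real-linear maps $W$ into Euclidean spaces.

The map $W$ accounts for any reweighting of the coefficients and for a learned linear layer. Our lower bounds are for $\tau=1$, so they hold for every $\tau$.

## 3 Method: Marching from a Verified Core

In the chain selection, every phase is derived from the phase of a single frequency. We instead derive each phase, in a few steps, from a large set of frequencies. The redundant coefficients are spent on checking that set.

**Definition 3.1.** A *marching scheme* consists of a *core* $K=-K\subseteq\Gamma$ containing $0$, and a decomposition $k=k'+k''$ for one representative $k$ of each class outside $K$. If $-k\ne k$, then $-k$ receives the negated decomposition. The triangles $(k',k'',-k)$ are the *marching triangles*.

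We require that repeated decomposition of any $k\in\Gamma$ terminates. This gives a binary tree $T_k$ whose root is labelled $k$ and whose leaves are labelled by elements of $K$. The scheme is *$H$-balanced* if every tree has at most $H$ nodes, and every frequency labels at most $Hn/|K|$ nodes in the $n$ trees together.

**Proposition 3.2.** *Let $2\le B\le n$ and $H=10^4(\log n/\log B)^6$. There is an $H$-balanced scheme with $B/H\le|K|\le HB$.*

The proof, and the precise choices in the following algorithm, are given in Appendix C.

> **Algorithm 1: Robust selection on a finite commutative group**
>
> 1. Build the scheme of Proposition 3.2 and select its marching triangles.
> 2. For each $x\in K$, select $H^{\mathcal O(1)}$ triangles $(x,a,-a-x)$. Draw each $a$ at random, rejecting it if $T_a$ or $T_{a+x}$ contains an overused frequency.
> 3. For each $x\in K$, select the ten triangles formed by the differences among $0$, $x$ and three further frequencies.

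Step 2 controls the phases on the core, and Step 3 controls the moduli. The selection is made once. Evaluating it takes one FFT and $\mathcal O(|S|)$ multiplications.

## 4 Theory: Robustness of the Selective $G$-Bispectrum

**Known Theorems.** Comparing bispectral phases is the linearity test of Blum, Luby and Rubinfeld [8] for $\mathbb T$-valued functions, and we borrow several ideas from that subject. Ben-Sasson, Guruswami, Kaufman, Sudan and Viderman [10] proved that testers for linear codes must be redundant. Our proof of Theorem 4.2 adapts their use of words that violate a single check of a basis.

Our construction uses the Fourier analysis of the test [9], random subsampling of tests as in Goldreich and Sudan [11], and an expansion argument in the spirit of expander codes [14]. Subsampling alone controls only functions that are far from every homomorphism, whereas distortion involves all scales. The derandomized tests of [12, 13] use $\Omega(n\log n)$ triples and place some frequencies in $n$ of them. We need nearly the minimum number of triples, with no overused frequency.

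**New Theorems.** We begin with the existing selections. For $D_n$, the selection of [1] consists of the matrix coefficients $\beta_{\rho_0,\rho_0}$, $\beta_{\rho_0,\rho_1}$ and $\beta_{\rho_1,\rho_k}$.

**Theorem 4.1.** *Let $n\ge3$. The chain selection on $C_n$ has $\mathcal D_1\ge n^{3/2}/(8\pi)$. The selection of [1] on $D_n$ has $\mathcal D_1\ge n^{3/2}/(8\sqrt2\,\pi)$.*

The next bound applies to every selection.

**Theorem 4.2.** *Let $p$ be a prime dividing $n$, and let $p^\gamma$ be the number of $g\in G$ with $pg=0$. If $r\ge0$ and $|S|\le N+r$, then*
$$\mathcal D_1(S)\ \ge\ \frac16\sqrt{\frac{n}{r+\gamma+2}} .$$

Here $\gamma\le\log_2n$, and $\gamma=1$ for cyclic groups. Both theorems are proved in Appendix B. Our main result, proved in Appendix C together with its corollary, is that the second bound is attained.

**Theorem 4.3.** *There are an absolute constant $C$ and constants $C_\tau$ with the following property. For every commutative group of order $n$ and every $r$ with $(2\log_2n)^C\le r\le n$,*
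$$\frac1{12}\sqrt{\frac nr}\ \le\ \min_{|S|\le N+r}\mathcal D_\tau(S)\ \le\ C_\tau\Big(\frac{\log n}{\log r}\Big)^{C}\sqrt{\frac nr}.$$

With linear redundancy, no linear layer is needed.

**Corollary 4.4.** *Let $0<\varepsilon\le1$ and let $n$ be large in terms of $\varepsilon$. There is a selection $S$ with $|S|\le N+\varepsilon n$ such that, for every $\tau$, the map $\beta_S$ itself has distortion $\mathcal O_\tau(1/\varepsilon)$ on $\mathcal X_\tau$. Each class occurs in $\mathcal O(1/\varepsilon)$ triangles of $S$.*

For cyclic groups, an explicit construction covers the remaining small values of $r$ (Appendix D).

**Theorem 4.5.** *For $n\ge4$, there is an explicit selection on $C_n$ with at most $\lceil n/2\rceil+1$ triangles and $\mathcal D_\tau=\mathcal O_\tau(\sqrt n\log n)$.*

The optimal distortion on $C_n$ is therefore $\sqrt{n/r}$, up to polylogarithmic factors, for all $1\le r\le n$. Finally, bounded distortion extends to the non-commutative family treated in [1] (Appendix E).

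**Theorem 4.6.** *For all large $n$, there is a selection of matrix coefficients of the $D_n$-Bispectrum, with $\mathcal O(n)$ scalars in total, such that $\mathcal D_\tau=\mathcal O_\tau(1)$.*

## 5 Conclusion and Future works

On commutative groups, robustness requires redundancy, and $r$ extra coefficients buy distortion about $\sqrt{|G|/r}$. A selection of linear size can thus be robust uniformly in $|G|$, although the existing cyclic and dihedral selections are not.

Theorem 4.3 is asymptotic, and its constants are far too large for groups such as $C_8$. We do not know whether its factor $(\log n/\log r)^C$ is needed when $r=n^{o(1)}$. We also leave open an explicit version of Algorithm 1 and an efficient inversion from noisy coefficients.

## Appendix A: From distortion to defects

Let $\mathcal P$ be the compact group of odd functions $\theta:\Gamma\to\mathbb T$. It contains $G$, and it parametrizes $\mathcal X_1$ by $F_k=e(\theta_k)$. Put
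$$\langle\theta\rangle=\Big(\sum_k|e(\theta_k)-1|^2\Big)^{1/2},\qquad d(\theta)=\min_{g\in G}\langle\theta-g\rangle .$$
The function $\langle\cdot\rangle$ is subadditive, and $\langle g\rangle=\sqrt{2n}$ for nonzero $g\in G$.

**Lemma A.1.** *If $W\beta_S$ has distortion $D<\infty$ on $\mathcal X_1$, there are weights $w_t\ge0$ such that $Q(\theta)=\sum_{t\in S}w_t|e(\partial_t\theta)-1|^2$ satisfies*
$$Q(\theta)\le d(\theta)^2\le D^2Q(\theta)\qquad\text{for all }\theta\in\mathcal P.\tag{1}$$

*Proof.* Scale $\Phi=W\beta_S$ so that $L=1$. Then $\Phi=\sum_\psi v_\psi\psi$, where the $v_\psi$ are complex vectors and $\psi$ runs over the distinct characters of $\mathcal P$ of the form $e(\pm\partial_t\theta)$. For uniform $\eta\in\mathcal P$, Parseval's identity gives
$$\mathbb E_\eta\|\Phi(\eta+\theta)-\Phi(\eta)\|_2^2=\sum_\psi\|v_\psi\|_2^2\,|\psi(\theta)-1|^2 .$$
The right side has the form $Q(\theta)$. The signals with phases $\eta+\theta$ and $\eta$ are at distance $d(\theta)$ for every $\eta$, which gives (1). ∎

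Given weights $w_t$, the *degree* of a class is the sum over $t$ of $w_t$ times the number of entries of $t$ in that class. For an even function $\mu:\Gamma\to\mathbb R$ and $\theta\in\mathcal P$, put
$$y_t=|\partial_t\mu|+\|\partial_t\theta\|,\qquad Y^2=\sum_{t\in S}w_ty_t^2 .$$

**Lemma A.2.** *Suppose that all degrees are at most $\Delta$, and that for all $\mu,\theta$,*
$$\min_{g\in G}\sum_k\big(|\mu_k|+\|\theta_k-g_k\|\big)^2\le A^2Y^2.\tag{2}$$
*Then $\Phi=(\sqrt{w_t}\,\beta_t)_{t\in S}$ has distortion $\mathcal O_\tau(A\sqrt\Delta)$ on $\mathcal X_\tau$.*

*Proof.* We have $|\beta_t-\beta'_t|\le\tau^2\sum_{k\in t}|F_k-F'_k|$. Squaring, summing and minimizing over translates gives $\|\Phi-\Phi'\|_2^2\le3\tau^4\Delta d^2$.

Conversely, write $F'_k/F_k=\exp(\mu_k)e(\theta_k)$, so that $|\mu_k|\le\log\tau$ and $\beta'_t/\beta_t=\exp(\partial_t\mu)e(\partial_t\theta)$. For $|u|\le3\log\tau$, the quantities $|\exp(u)e(v)-1|$ and $|u|+\|v\|$ agree up to factors depending only on $\tau$. Hence $Y=\mathcal O_\tau(\|\Phi-\Phi'\|_2)$, and (2) gives $d=\mathcal O_\tau(AY)$. ∎

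## Appendix B: Lower bounds

### B.1 Proof of Theorem 4.1

Let $\xi:\Gamma\to\mathbb R$ be odd. Applying (1) to $s\xi$ and letting $s\to0$ gives
$$\sum_tw_t(\partial_t\xi)^2\le\sum_k\xi_k^2\le D^2\sum_tw_t(\partial_t\xi)^2 .$$
Triangles containing $0$ have $\partial_t\xi=0$, so we discard them.

First take $\xi_{\pm1}=\pm1$ and $\xi_k=0$ otherwise. Every remaining triangle $(1,k,-1-k)$ has $\partial_t\xi\ge1$, so their total weight is at most $2$.

Next take $\xi_k=\sin(2\pi k/n)$. Then $\sum_k\xi_k^2=n/2$ and $|\partial_t\xi|=|\xi_1+\xi_k-\xi_{k+1}|\le4\pi/n$. Thus $n/2\le32\pi^2D^2/n^2$, which is the cyclic bound.

For $D_n$, extend the signals of $\mathcal X_1$ on $C_n$ by zero on the reflections. Their Fourier matrices are unitary. In fixed bases that diagonalize the rotations, the selected matrix coefficients are diagonal, and their entries are chain coefficients or their conjugates. The two orbit distances satisfy $d_{D_n}^2=\min(2d_{C_n}^2,4n)$ and $d_{C_n}^2\le4n$. Hence $d_{C_n}\le d_{D_n}\le\sqrt2\,d_{C_n}$, and the cyclic bound applies with a loss of $\sqrt2$. ∎

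### B.2 Proof of Theorem 4.2

Suppose that (1) holds with $D^2<n/(36(r+\gamma+2))$. Since $D\ge1$, we have $n>108$. If $n$ is even, the statement for a given prime $p$ requires a little care with frequencies of order two, so we first set up a space that works for every $p$.

**A vector space of phases.** Let $V$ consist of the $\theta\in\mathcal P$ with $p\theta=0$ and $\theta_0=0$. It is a vector space over $\mathbb F_p$. If $p=2$ or $n$ is odd, it has a basis $(\delta_k)$ indexed by the $N-1$ nonzero classes, with $\delta_k$ supported on $\{k,-k\}$.

If $n$ is even and $p$ is odd, the frequencies of order two do not contribute to $V$, and the argument below would lose their number. *Accordingly, Theorem 4.2 is asserted, and used, with $p$ the smallest prime dividing $n$.* For this choice $\dim V=N-1$ in all cases.

Each $\partial_t$ is a linear functional on $V$, and we discard the triangles for which it is zero. By (1), the common kernel of the remaining functionals is $Z=V\cap G$, of dimension $\gamma\ge1$. Choose $J\subseteq S$ indexing a basis of their span. Then $|J|=N-1-\gamma$ and $|S\setminus J|\le r+\gamma+1$.

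**The weights are small.** Let $I_k=\{t\in S:\partial_t\delta_k\ne0\}$. Averaging $Q(s\delta_k)\le\langle s\delta_k\rangle^2$ over $s\in\mathbb F_p$ gives $\sum_{t\in I_k}w_t\le2$. Every triangle lies in some $I_k$, so every weight is at most $2$.

**Rounding is additive.** Let
$$V_k=\{\theta\in V:\partial_t\theta=0\text{ for all }t\in J\setminus I_k\}.$$
This subspace contains $Z$ and $\delta_k$. For $\theta\in V_k$ we have $Q(\theta)\le8(r+\gamma+2)$, and therefore $d(\theta)<\sqrt{2n}/3$. So there is a unique $\nu(\theta)\in G$ with $\langle\theta-\nu(\theta)\rangle<\sqrt{2n}/3$.

For $\theta,\theta'\in V_k$, subadditivity gives $\langle\nu(\theta+\theta')-\nu(\theta)-\nu(\theta')\rangle<\sqrt{2n}$. Hence $\nu$ is additive on each $V_k$, and in particular it takes values in $Z$. It is the identity on $Z$. Also $\nu(\delta_k)=0$, because $\langle\delta_k\rangle^2\le8<2n/9$.

**Conclusion.** Choose vectors $u_j\in V$, $j\in J$, dual to the functionals $\partial_j$. We have $u_j\in V_k$ whenever $j\in I_k$, so $\nu(u_j)$ is defined. Subtracting it from $u_j$, we may assume $\nu(u_j)=0$. For each $k$ we can write
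$$\delta_k=z_k+\sum_{j\in J\cap I_k}c_{jk}u_j,\qquad z_k\in Z,\quad c_{jk}\in\mathbb F_p .$$
All terms lie in $V_k$, and applying $\nu$ gives $z_k=0$. Thus the $N-1-\gamma$ vectors $u_j$ span $V$, a contradiction. ∎

## Appendix C: Robust selection for commutative groups

### C.1 Proof of Proposition 3.2

Put $h=\log n/\log B$ and $n_j=n^{2^{-j}}$. Choose $J\ge0$ with $n_{J+1}<B\le n_J$. Then $2^J\le h$.

**Blocks.** Write $\Gamma$ as a product of cyclic groups. Expand the least nonnegative residue of each coordinate in binary, and list the digit positions factor by factor, in increasing significance. For an interval $I$ of positions, the *block* $P_I$ is the set of frequencies whose digits vanish outside $I$. A block $P$ is a product of whole cyclic factors and at most two arithmetic progressions, so $|P-P|\le4|P|$.

Cutting $I$ into two intervals, possibly empty, gives blocks $P'$ and $P''$. Each $k\in P$ then splits by its digits into an element of $P'$ plus an element of $P''$. We have
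$$|P|\le|P'||P''|\le2|P|,$$
because at most one progression is cut, and its length $u$ is replaced by $2^i\lceil u/2^i\rceil$ with $2^i<u$.

Adding a position at most doubles a block. We can therefore cut so that $\sqrt{|P|}\le|P'|\le2\sqrt{|P|}$, and then $|P''|$ is also within a factor $2$ of $\sqrt{|P|}$. Cut recursively, starting from $\Gamma$. At depth $j$ there are $2^j$ blocks. They meet pairwise only in $0$, and their sizes lie in $[n_j/4,4n_j]$.

**The core.** Let $P$ be a block of depth $J$, with halves $P'=\{x'_i\}$ and $P''=\{x''_l\}$ indexed by consecutive integers. Put $L=\lceil B/(32n_{J+1})\rceil$. Choose $q_0,\dots,q_{L-1}\in\Gamma$ so that the sets $P'+q_i$ are pairwise disjoint, and likewise the sets $P''-q_i$. A greedy choice works, since each $q_i$ excludes at most $32n_{J+1}$ candidates and $32n_{J+1}(L-1)<n$.

The *shifted splitting* of $k=x'_i+x''_l\in P$ is
$$k=(x'_i+q_{i+l})+(x''_l-q_{i+l}),$$
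with the index of $q$ taken modulo $L$. A given frequency is the first summand for at most $\lceil4n_{J+1}/L\rceil\le129n_J/B$ elements of $P$. The same holds for the second summand.

Let $K$ consist of $0$, all these summands for all blocks of depth $J$, and their negatives. Then $|K|\le1+16\cdot2^Jn_{J+1}L\le18hB$.

**The decompositions.** The *level* of a class outside $K$ is the largest $j\le J$ such that the class has a representative in a block of depth $j$. Fix such a representative and block. If $j<J$, split the representative by its digits. Both summands are nonzero, and each lies in $K$ or has larger level. If $j=J$, use the shifted splitting. Every tree has depth at most $J+1$, hence at most $4h$ nodes.

**Balance.** Let $c(x)$ be the number of nodes labelled $x$ in all trees. It equals $1$ plus the sum of $c(k)$ over the occurrences of $x$ in the decompositions of frequencies $k$.

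For $i<J$, the frequency $x$ occurs at most $8n_{i+1}=8n_i/n_{i+1}$ times in decompositions of level $i$. Indeed, it must be nonzero, and each of $\pm x$ lies in at most one block of depth $i+1$. By induction, a frequency $x$ of level $j$ satisfies
$$c(x)\le1+\sum_{i<j}8\cdot9^i\frac n{n_{i+1}}\le9^j\frac n{n_j}.$$
A core frequency occurs, in addition, at most $4\cdot2^J\cdot129n_J/B$ times in decompositions of level $J$. So for every $x\in\Gamma$,
$$c(x)\le517\cdot18^Jn/B\le517h^5n/B\le Hn/|K| .$$
Finally, each tree has a leaf, so $n\le517h^5n|K|/B$. This gives $|K|\ge B/H$. ∎

### C.2 Checking the phases of the core

Fix an $H$-balanced scheme with $H\ge2$, and put $\kappa=|K|$. For $\phi:K\to\mathbb T$, let
$$|\phi|^2=\sum_{x\in K}\|\phi_x\|^2,\qquad\operatorname{dist}(\phi)=\min_{g\in G}|\phi-g| .$$
Let $E\phi(k)$ be the sum of $\phi$ over the leaves of $T_k$. A *test* is a pair $(x,a)\in K\times\Gamma$, and its error is
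$$\epsilon_\phi(x,a)=\|\phi_x+E\phi(a)-E\phi(a+x)\| .$$
Since $Eg=g$, the errors do not change when an element of $G$ is added to $\phi$.

By balance and Cauchy–Schwarz, every $\lambda:K\to[0,\infty)$ satisfies
$$\mathbb E_{k\in\Gamma}\Big(\sum_{x\text{ leaf of }T_k}\lambda_x\Big)^2\le\frac{H^2}{\kappa}\sum_{x\in K}\lambda_x^2.\tag{3}$$
A nonzero $g\in G$ has $\mathbb E_k\|g_k\|^2\ge1/(2\pi^2)$, so (3) gives
$$|g|\ge\sqrt\kappa/(5H).\tag{4}$$

**Lemma C.1.** *For every $\phi$, we have $\operatorname{dist}(\phi)^2\le16H^2\sum_{x\in K}\mathbb E_a\,\epsilon_\phi(x,a)^2$.*

*Proof.* Put $\psi=E\phi$, $\lambda_x=(\mathbb E_a\epsilon_\phi(x,a)^2)^{1/2}$ and $|\lambda|^2=\sum_x\lambda_x^2$. Pass from $a$ to $a+k$ by adding the leaves of $T_k$ one at a time. Minkowski's inequality in $a$, followed by (3), gives
$$\mathbb E_{k,a}\|\psi(k)+\psi(a)-\psi(a+k)\|^2\le H^2|\lambda|^2/\kappa .$$
Expand $z_k=e(\psi(k))$ as $\sum_g\hat z(g)e(g_k)$. Since $\sum_g|\hat z(g)|^2=1$,
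$$\mathbb E_{k,a}|z_kz_a-z_{a+k}|^2=\sum_g|\hat z(g)|^2\big(2-2\operatorname{Re}\hat z(g)\big)\ge\min_g\mathbb E_k|z_k-e(g_k)|^2 .$$
Thus some $g$ satisfies $(\mathbb E_k\|\psi(k)-g_k\|^2)^{1/2}\le\frac\pi2H|\lambda|/\sqrt\kappa$. Averaging over $a$ the inequality
$$\|\phi_x-g_x\|\le\epsilon_\phi(x,a)+\|\psi(a)-g_a\|+\|\psi(a+x)-g_{a+x}\|$$
gives $\|\phi_x-g_x\|\le\lambda_x+\pi H|\lambda|/\sqrt\kappa$. Hence $|\phi-g|\le(1+\pi H)|\lambda|\le4H|\lambda|$. ∎

We now replace the average over $a$ by a number of samples that does not depend on $n$.

**Lemma C.2.** *There are $s\le H^{\mathcal O(1)}$ and frequencies $a_{x,i}$, for $x\in K$ and $1\le i\le s$, with the following properties.*

1. *Every frequency labels at most $H^{\mathcal O(1)}$ nodes in the trees $T_{a_{x,i}}$ and $T_{a_{x,i}+x}$ together.*
2. *For every $\phi$, we have $\operatorname{dist}(\phi)\le8000H^4R(\phi)$, where $R(\phi)^2=\sum_x\max_i\epsilon_\phi(x,a_{x,i})^2$.*

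*Proof.* Set
$$M=27H^2,\qquad\sigma=\frac1{16H^2},\qquad\eta=\frac1{1000H^3},\qquad\zeta=\frac\eta{4H},$$
$$m=\lceil12H/\zeta\rceil,\qquad s=\lceil m/\zeta^4\rceil,\qquad\Lambda=4H^2s/\zeta^2 .$$

**Sampling.** Choose the $s\kappa$ tests in turn. A frequency is *overused* if it labels at least $\Lambda$ nodes in the trees of the earlier tests. There are at most $2Hs\kappa/\Lambda$ such frequencies. By balance, the fraction of $a$ for which $T_a$ or $T_{a+x}$ contains one is at most $4H^2s/\Lambda=\zeta^2$. Draw $a_{x,i}$ uniformly among the other values. Property 1 then holds with the bound $\Lambda+2H$.

A test $(x,a)$ *meets* $U\subseteq K$ if a leaf of $T_a$ or $T_{a+x}$ lies in $U$. We claim that the following hold together with probability at least $1/2$.

- **(a)** If $|U|\le\sigma\kappa$, then at most $|U|/M$ elements $x$ have all their $s$ tests meeting $U$.
- **(b)** If $\operatorname{dist}(\phi)\ge\eta\sqrt\kappa$, then $R(\phi)\ge\zeta\sqrt\kappa/4$.

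For (a), let $1\le u=|U|\le\sigma\kappa$ and $v=\lfloor u/M\rfloor+1\le u$. Given the past, a test meets $U$ with probability at most $4Hu/\kappa\le\sqrt{u/\kappa}$. As $s\ge8M$, the probability that (a) fails for some set of size $u$ is at most
$$\binom\kappa u\binom\kappa v\Big(\frac u\kappa\Big)^{sv/2}\le\Big(\frac{3\kappa}u\Big)^{2u}\Big(\frac u\kappa\Big)^{4u}\le(3\sigma)^{2u}.$$
The sum over $u$ is less than $1/4$.

For (b), first fix $\phi$ with $\operatorname{dist}(\phi)\ge\eta\sqrt\kappa$. Lemma C.1 gives $\mathbb E_{x,a}\epsilon_\phi^2\ge\zeta^2$. Since $\epsilon_\phi^2\le1/4$, the rejection rule lowers each conditional mean by at most $\zeta^2/4$. By the Azuma–Hoeffding inequality, the mean of $\epsilon_\phi^2$ over the chosen tests is at least $\zeta^2/4$, except with probability at most $\exp(-s\kappa\zeta^4)\le\exp(-m\kappa)$.

Divide $\mathbb T^K$ into $m^\kappa$ cubes of side $1/m$, and fix one such $\phi$ in each cube that contains one. The total failure probability is at most $m^\kappa\exp(-m\kappa)<1/4$. Within a cube, each error varies by at most $3H/m\le\zeta/4$. The root mean square error is therefore at least $\zeta/4$ for every $\phi$ in (b). This proves the claim.

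**From (a) and (b) to all scales.** We may assume $|\phi|=\operatorname{dist}(\phi)>0$. Property 2 is the inequality $R(\phi)\ge\zeta|\phi|/2$.

Let $f(\xi)$ count the $x$ with $\|\phi_x\|>\xi$, and let $\xi_0$ be the least $\xi\ge0$ with $f(\xi)\le\sigma\kappa$. For $\xi\ge\xi_0$, apply (a) to $U=\{x:\|\phi_x\|>\xi\}$. If $x$ has a test that misses $U$ and has error at most $\xi$, then $\|\phi_x\|\le3H\xi$. Therefore
$$f(3H\xi)\le f(\xi)/M+\#\{x:\max_i\epsilon_\phi(x,a_{x,i})>\xi\}.$$
For $\xi<\xi_0$, use $f(3H\xi)\le\kappa$. Integrating against $2\xi\,d\xi$ gives
$$3|\phi|^2/M\le|\phi|^2/M+R(\phi)^2+\kappa\xi_0^2 .$$
If $R(\phi)^2\ge|\phi|^2/M$, we are done. Otherwise $\kappa\xi_0^2\ge|\phi|^2/M$, and more than $\sigma\kappa$ coordinates satisfy $\|\phi_x\|\ge\xi_0$. In this case $\phi$ is spread out, and an integer multiple of it falls under (b).

Put $\omega=1/(10H)$. If $|\phi|\ge\omega\sqrt\kappa$, then (b) and $|\phi|\le\sqrt\kappa/2$ finish the proof. If not, choose an integer $q\ge1$ with $\omega\sqrt\kappa/2\le q|\phi|\le\omega\sqrt\kappa$. By (4), $\operatorname{dist}(q\phi)=|q\phi|$. At most $4\omega^2\kappa$ coordinates have $q\|\phi_x\|>1/2$, and the others satisfy $\|q\phi_x\|=q\|\phi_x\|$. Since $\sigma-4\omega^2\ge1/(49H^2)$,
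$$|q\phi|^2\ge\frac{\kappa q^2\xi_0^2}{49H^2}\ge\frac{q^2|\phi|^2}{49H^2M}\ge\frac{\kappa}{529200H^6}\ge\eta^2\kappa .$$
Now (b) gives $qR(\phi)\ge R(q\phi)\ge\zeta\sqrt\kappa/4\ge\zeta q|\phi|/2$. ∎

### C.3 Checking the moduli of the core

**Lemma C.3.** *Suppose that at most $cn$ choices are made in turn. Each choice introduces at most $c$ frequencies, and each of these is uniform on $\Gamma$ when the choice is random. Then the choices can be made so that every class is introduced $\mathcal O_c(1)$ times.*

*Proof.* The classes already introduced at least $4c^3$ times contain at most $n/(2c)$ frequencies. A random choice avoids all of them with probability at least $1/2$. ∎

For $x\in K$, take $p_1=0$, $p_2=x$ and three more frequencies $p_3,p_4,p_5$. Select the ten triangles $t_{ijl}=(p_j-p_i,\,p_l-p_j,\,p_i-p_l)$. The nine differences other than $p_2-p_1$ are uniform when $p_3,p_4,p_5$ are random. By Lemma C.3, we can arrange that every class occurs $\mathcal O(1)$ times in all these triangles.

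For an even function $\mu$, expanding the right side shows that
$$6\mu_x=2(\partial_{t_{123}}+\partial_{t_{124}}+\partial_{t_{125}}+\partial_{t_{345}})\mu-\sum_{i\le2<j<l}\partial_{t_{ijl}}\mu .$$
By Cauchy–Schwarz,
$$\mu_x^2\le\sum_{i<j<l}(\partial_{t_{ijl}}\mu)^2.\tag{5}$$

### C.4 Proof of Theorem 4.3 and Corollary 4.4

The lower bound follows from Theorem 4.2, since $\gamma\le\log_2n\le r$.

For the upper bound, take the scheme of Proposition 3.2. Let $S$ consist of its marching triangles, the triangles $(x,a,-a-x)$ of the tests in Lemma C.2, and the triangles of Section C.3. Then $|S|\le N+(s+10)\kappa$. The weights are the sums of the following contributions.

- Each occurrence of a marching triangle in one of the $n$ trees contributes $\kappa/n$.
- Each test $(x,a)$ contributes $1$ to its own triangle, and $1$ for each occurrence of a marching triangle in $T_a$ or $T_{a+x}$.
- Each occurrence of a triangle in Section C.3 contributes $1$.

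A node belongs to at most two triangles of its tree or test. The three contributions to a degree are therefore at most $4H$, $4(\Lambda+2H)+2s$ and $\mathcal O(1)$. Thus $\Delta\le H^{\mathcal O(1)}$.

We verify (2). By (5), $\sum_{x\in K}\mu_x^2\le Y^2$. Let $\phi$ be the restriction of $\theta$ to $K$. Then $\|\theta_k-E\phi(k)\|\le\sum_{t\text{ in }T_k}y_t$. So the error of a test is at most the sum of $y_t$ over the at most $3H$ triangles to which it contributes. Hence $R(\phi)^2\le3HY^2$.

Lemma C.2 now provides $g\in G$ such that $v_k=|\mu_k|+\|\theta_k-g_k\|$ satisfies $\sum_{x\in K}v_x^2\le H^{\mathcal O(1)}Y^2$. For every $k$,
$$v_k\le\sum_{x\text{ leaf of }T_k}v_x+\sum_{t\text{ in }T_k}y_t ,$$
with at most $H$ terms on the right. Cauchy–Schwarz, balance and the first contribution to the weights give
$$\sum_kv_k^2\le H\Big(\frac{Hn}\kappa\sum_{x\in K}v_x^2+\frac n\kappa Y^2\Big)\le H^{\mathcal O(1)}\frac n\kappa Y^2 .$$

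Write $h_B=\log n/\log B$. By Lemma A.2 and Proposition 3.2, there is an absolute constant $C_1\ge1$ with
$$|S|\le N+(2h_B)^{C_1}B,\qquad\mathcal D_\tau(S)=\mathcal O_\tau\big((2h_B)^{C_1}\sqrt{n/B}\big).$$
Take $C=4C_1$, $h=\log n/\log r$ and $B=r/(4h)^{C_1}$. The hypothesis on $r$ gives $B\ge\sqrt r\ge2$, so $h_B\le2h$. Theorem 4.3 follows.

For the corollary, take $r=\varepsilon n$. For large $n$, both $H$ and $\Delta$ are bounded by absolute constants, and $\kappa=\Omega(\varepsilon n)$. All weights lie in $[\kappa/n,\Delta]$. Replacing them by $1$ multiplies the distortion by $\mathcal O(\varepsilon^{-1/2})$ and the degrees by $\mathcal O(1/\varepsilon)$. The selection does not depend on $\tau$. ∎

## Appendix D: The binary selection for cyclic groups

We prove Theorem 4.5. Let $m=\lfloor n/2\rfloor$ and $J=\lfloor\log_2m\rfloor$. For $2\le k\le m$, define $j(k)$ by $2^{j(k)}<k\le2^{j(k)+1}$, and select
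$$t_k=(2^{j(k)},\,k-2^{j(k)},\,-k).$$
Select also $(0,0,0)$, $(0,2^J,-2^J)$ and, if $n$ is odd, $(m,m,1)$. This makes at most $\lceil n/2\rceil+1$ triangles.

Starting from $k$, delete leading binary ones until a power of two remains, and let $\mathcal T_k$ be the set of triangles $t_l$ used along the way. Give weight $1$ to the additional triangles above, to the $t_k$ with $k$ a power of two, and to the members of $\mathcal T_m$. Give every other $t_k$ the weight $2^{-j(k)}$.

All degrees are $\mathcal O(1)$. Indeed, $2^j$ is the first entry of at most $2^j$ triangles $t_k$. A given frequency is the second entry at most once for each value of $j(k)$, and a class contains the third entry at most once. Each class lies in $\mathcal O(1)$ triangles of weight $1$.

Put $\pi_k=\sum_{t\in\mathcal T_k}y_t$. If $t_l\in\mathcal T_k$, then $k\equiv l\pmod{2^{j(l)+1}}$. This holds for at most $n2^{-j(l)}\le nw_{t_l}$ values $k\le m$. Hence
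$$\sum_{k=1}^m\pi_k^2\le JnY^2,\qquad\pi_m\le JY.\tag{6}$$

**Moduli.** The triangles containing $0$ give $|\mu_0|\le Y$ and $|\mu_{2^J}|\le Y$. Since $|2\mu_{2^j}+\mu_{2^{j+1}}|\le Y$, downward induction gives $|\mu_{2^j}|\le Y$ for all $j\le J$. Thus $|\mu_k|\le(J+1)Y+\pi_k$.

**Phases.** As $2\theta_0=0$, we have $\|\theta_0\|=\|3\theta_0\|\le Y$. For $j<J$, write $\theta_{2^{j+1}}=2\theta_{2^j}+z_j$ with $z_j$ real and $|z_j|\le Y$. Put $\alpha=\theta_1+\sum_{j<J}2^{-j-1}z_j$. Then
$$2^j\alpha-\theta_{2^j}=\sum_{j\le i<J}2^{j-i-1}z_i ,$$
which has norm at most $Y$. Therefore $\|\theta_k-k\alpha\|\le(J+1)Y+\pi_k$ for $1\le k\le m$.

If $n$ is even, then $2\theta_m=0$. If $n$ is odd, then $\|2\theta_m+\theta_1\|\le Y$. In both cases (6) gives $\|n\alpha\|=\mathcal O(JY)$. Choose an integer $i$ with $\|\alpha-i/n\|=\|n\alpha\|/n$, and let $g_k=ki/n$. Then $\|\theta_k-g_k\|\le\mathcal O(JY)+\pi_k$ for $1\le k\le m$.

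Negative frequencies follow by symmetry. By (6), condition (2) holds with $A=\mathcal O(\sqrt n\log n)$, and Lemma A.2 applies. ∎

## Appendix E: Robust selection for dihedral groups

We prove Theorem 4.6. In this appendix, $\lesssim$ hides factors that depend only on $\tau$.

Identify $\mathbb R^2$ with $\mathbb C$. For $k\in\mathbb Z/n\mathbb Z$, let $\varrho_k$ send the generating rotation to multiplication by $e(k/n)$, and the generating reflection to conjugation. The sum of all $\varrho_k$ is the regular representation. Let $A_k=\sum_g\Theta(g)\varrho_k(g)$ be the transposed Fourier matrix. Translation by $g$ replaces $A_k$ by $\varrho_k(g)A_k$.

Complex multiplication intertwines $\varrho_a\otimes\varrho_b$ with $\varrho_{a+b}$. Multiplying the $4\times4$ coefficient $\beta_{\varrho_a,\varrho_b}$ on the right by the transpose of this intertwiner gives the trilinear form
$$(u,v,w)\mapsto\operatorname{Re}\big(A_au\cdot A_bv\cdot\overline{A_{a+b}w}\big).\tag{7}$$
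For each selected triangle $(a,b,c)$ we keep $\beta_{\varrho_a,\varrho_b}$, and the linear layer $W$ outputs (7). If $\varrho_a$ or $\varrho_b$ is reducible, we keep the coefficients of its irreducible summands.

**The selection.** Start with the selection of Corollary 4.4 for $C_n$ and $\varepsilon=1$. Take a graph on the $N$ classes with bounded degree and edge expansion bounded below. For each edge, with representatives $x$ and $y$, add two triangles $(x,a,-a-x)$ and $(y,a,-a-y)$, choosing $a$ by Lemma C.3. There are $\mathcal O(n)$ triangles, and each class occurs in $\mathcal O(1)$ of them. The upper Lipschitz constant is therefore $\lesssim1$.

**One triangle.** For two signals in $\mathcal X_\tau$, write $A'_k=M_kA_k$ and $M_kz=p_kz+q_k\bar z$. Then $p_{-k}=\bar p_k$, $q_{-k}=\bar q_k$ and $|p_k|+|q_k|\le\tau$. The determinant $|p_k|^2-|q_k|^2$ has absolute value at least $\tau^{-2}$. Call $k$ *positive* or *negative* according to its sign. A positive $k$ has $|p_k|\ge1/\tau$, and a negative $k$ has $|q_k|\ge1/\tau$.

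Let $\epsilon_t$ be the norm of the difference between the forms (7) of the two signals, and let $\mathcal E=\sum_t\epsilon_t^2$. The form $\operatorname{Re}(M_ax\cdot M_by\cdot M_cz)-\operatorname{Re}(xyz)$ has norm $\lesssim\epsilon_t$. Its coefficients at $xyz$, $xy\bar z$ and $x\bar yz$ show that
$$|p_ap_bp_c+\overline{q_aq_bq_c}-1|,\qquad|p_ap_bq_c+\overline{q_aq_bp_c}|,\qquad|p_aq_bp_c+\overline{q_ap_bq_c}|\tag{8}$$
are all $\lesssim\epsilon_t$. The identity
$$(|p_a|^2-|q_a|^2)|p_bq_c|=|p_a|\big(|p_ap_bq_c|-|q_aq_bp_c|\big)+|q_a|\big(|p_aq_bp_c|-|q_ap_bq_c|\big)$$
then gives $|p_bq_c|\lesssim\epsilon_t$. By symmetry, this holds for any two distinct positions of $t$. So $\epsilon_t\gtrsim1$ if $t$ contains both signs, and $|q_k|\lesssim\epsilon_t$ for every positive entry $k$ of $t$.

**All triangles.** Reflecting $\Theta'$ reverses all signs, so we may assume that at most half of the classes are negative. Each edge of the expander between opposite signs yields a triangle containing both signs. The number of negative classes is therefore $\lesssim\mathcal E$. Every class lies in a selected triangle, so $\sum_k|q_k|^2\lesssim\mathcal E$.

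Put $\tilde p_k=p_k$ for positive $k$ and $\tilde p_k=1$ for negative $k$. By (8),
$$|\tilde p_a\tilde p_b\tilde p_c-1|\lesssim\epsilon_t+|q_a|+|q_b|+|q_c| .$$
Apply Corollary 4.4 on $\mathcal X_{\tau^2}$ to the two cyclic signals with Fourier coefficients $\tau$ and $\tau\tilde p_k$. It gives a rotation $g$ with $\sum_k|\tilde p_k-e(g_k)|^2\lesssim\mathcal E$. Hence $\sum_k\|M_k-\varrho_k(g)\|_F^2\lesssim\mathcal E$, and $d(\Theta,\Theta')^2\lesssim\mathcal E$. ∎

## References

[1] S. Mataigne, J. Mathe, S. Sanborn, C. Hillar, N. Miolane. The selective $G$-Bispectrum and its inversion: applications to $G$-invariant networks. NeurIPS, 2024. arXiv:2407.07655.

[2] J. Mathe, A. Myers Lantow, S. Mataigne, N. Miolane. bispectrum: Selective $G$-bispectra made practical. arXiv:2605.07270, 2026.

[3] R. Kakarala. *Triple correlation on groups.* PhD thesis, UC Irvine, 1992.

[4] G. B. Giannakis. Signal reconstruction from multiple correlations: frequency- and time-domain approaches. *J. Opt. Soc. Am. A* 6, 1989.

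[5] T. Bendory, N. Boumal, C. Ma, Z. Zhao, A. Singer. Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.* 66, 2018.

[6] T. Bendory, D. Edidin, S. Kreymer. Signal recovery from a few linear measurements of its high-order spectra. arXiv:2103.01551, 2021.

[7] J. Cahill, J. W. Iverson, D. G. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

[8] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47, 1993.

[9] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory* 42, 1996.

[10] E. Ben-Sasson, V. Guruswami, T. Kaufman, M. Sudan, M. Viderman. Locally testable codes require redundant testers. *SIAM J. Comput.* 39, 2010.

[11] O. Goldreich, M. Sudan. Locally testable codes and PCPs of almost-linear length. *J. ACM* 53, 2006.

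[12] E. Ben-Sasson, M. Sudan, S. Vadhan, A. Wigderson. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. STOC, 2003.

[13] A. Shpilka, A. Wigderson. Derandomizing homomorphism testing in general groups. *SIAM J. Comput.* 36, 2006.

[14] M. Sipser, D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.
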